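# FROM FULL COVERAGE TO INFINITE DELAY: THE LIMITS OF LENGTH GROKKING IN RECURRENT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training from hidden states that span the whole state space identifies the correct recurrence of a linear RNN on modular addition, and gradient flow is known to find that recurrence from small initialization. We ask whether the smallness hypothesis can be removed. We consider symmetric full-rank source pools in which one label is underrepresented, with a sufficiently large modulus $d$ and training horizon $L$. Deleting a single source from the previously studied pool gives an example. For these pools, small initialization still succeeds and every local minimum is global. Nevertheless, at every fixed overparameterized width, there is a ball of bounded initializations, of radius $L^{-11}$, from which generalization takes time $e^{\Omega(L)}$. The expected generalization time is therefore exponential under Gaussian initialization of any fixed gain. With exactly one decoder-invisible unit, the delay can be infinite. On an open set of initializations, the error at horizon $L$ stays below $9/d$ forever, the error at horizon $2L$ stays above $e^{\Omega(L)}$ forever, and the parameters diverge. Both effects occur even when the invisible source covariance is the identity. For the exactly balanced pool we prove the weaker statement that a non-generalizing critical point exists.

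## 1 INTRODUCTION

A recurrent model can process sequences longer than those it was trained on only if training has found a transition that tolerates repeated use. This places two demands on training. The data must single out the right transition, and the optimizer must reach it.

Hidden-state coverage addresses the first demand. Buitrago & Gu (2025) improve length generalization empirically by starting rollouts from a broader range of states. Anonymous (2027) proves the benefit for an overparameterized linear RNN on modular addition: if the starting states span the hidden space, every zero-loss solution is correct at all lengths. That paper also proves that gradient flow reaches zero loss from sufficiently small initialization. Under a local assumption, it relates the remaining delay to the conditioning of the coverage.

It is natural to suspect that the initialization hypothesis is only technical. The whole task state is supervised at every step, so the objective contains a convex one-step regression whose solutions are exactly the desired ones. As we show, the objective also has no spurious local minima.

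Earlier theory does not settle the matter. Hardt et al. (2018) prove convergence of projected gradient methods for a class of stable linear systems. Cohen-Karlik et al. (2022; 2023) prove extrapolation under symmetry or balancedness conditions on the initialization, and Sattar et al. (2026) establish a benign landscape for two-layer autoregressive models. In the other direction, Nar et al. (2020) and Farenga & Manzoni (2026) show that trajectory losses can be badly conditioned. Kamber & Parhi (2026) show that global minimizers can differ beyond the training horizon, an ambiguity that full coverage removes.

Our constructions have two close precedents. Shamir (2019) obtains convergence times exponential in depth for scalar deep linear networks whose product has the wrong sign. There, only the final product is supervised. Separately, Liang et al. (2018) and Kawaguchi & Kaelbling (2020) remove bad local minima by adding a specially parameterized, regularized unit. Kawaguchi & Kaelbling (2020) and Sohl-Dickstein & Kawaguchi (2019) point out that this moves the minima to infinity. We find that an ordinary recurrent unit, together with coverage, can have the same effect.

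The question is thus whether full coverage and supervision at every step make the correct recurrence reachable from generic initializations, and how long reaching it can take.

**Our contributions.** We keep the task, architecture, loss and gradient flow of Anonymous (2027), and allow one label to be less frequent in the source pool. Both results below require a sufficiently large modulus and horizon.

1. **An exponential lower bound at every overparameterized width.** Gradient flow needs time $e^{\Omega(L)}$ from a ball of inverse-polynomial radius around an explicit bounded point. Since this ball has inverse-polynomial Gaussian measure, the expected generalization time is exponential at every fixed gain.
2. **An infinite grokking delay under full coverage.** With one invisible unit, an open set of trajectories has training-horizon error below $9/d$ and exponentially large error at twice that horizon, at all times. This happens for an objective with no spurious local minima on which small initialization succeeds.

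## 2 Setup of Framework

We recall the model of Anonymous (2027) in Section 2.1 and define our source pools in Section 2.2.

### 2.1 Modular Addition with an Overparameterized Linear RNN

For $a\in\mathbb Z_d$, let $P_a$ be the permutation matrix with $P_ae_x=e_{x+a}$. The hidden dimension is $h=d+k$ with $k\ge1$. The encoder $E=(I_d,0)^\top$ and decoder $O=E^\top$ are frozen, and each action has a trainable matrix

$$R_a=\begin{pmatrix}A_a&B_a\\ C_a&D_a\end{pmatrix},\qquad A_a\in\mathbb R^{d\times d}.$$

The last $k$ coordinates are *invisible* to the decoder. For a word $w=a_t\cdots a_1$, write $R_w=R_{a_t}\cdots R_{a_1}$. Expectations over words are uniform. The error at horizon $T$ is

$$\mathcal E^{(T)}(R)=\frac1{2Td}\sum_{t=1}^T\mathbb E_{|w|=t}\|OR_wE-P_w\|_F^2 .$$

### 2.2 Source Pools

A source pool $\mathcal S$ is a finite multiset of hidden states $z=(e_x,u)$, each labelled by its visible part $e_x$. We call it **covering** if it spans $\mathbb R^h$ and is invariant under $(e_x,u)\mapsto(e_x,-u)$. Its second moment is then block diagonal, with positive definite blocks $\operatorname{diag}(\pi)$ and $\Sigma_u$. Here $\pi$ lists the label frequencies.

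**Training objective.** We run gradient flow, with respect to the norm $(\sum_a\|R_a\|_F^2)^{1/2}$, on

$$\mathcal L(R)=\frac1{2L}\sum_{t=1}^L\mathbb E_{z\in\mathcal S}\,\mathbb E_{|w|=t}\|OR_wz-P_wOz\|_2^2 .\tag{1}$$

The time $t_{\rm mem}(\tau)$ is the infimum of the times after which $\mathcal E^{(L)}$ stays at most $\tau$. We define $t_{\rm gen}(\tau)$ in the same way from $\mathcal E^{(2L)}$, with $\inf\emptyset=\infty$. Their difference is the grokking delay.

**Definition 2.1 ($\sigma$-pool).** For $\sigma\in[1/2,1]$, a *$\sigma$-pool* is a covering pool in which all nonzero labels are equally frequent and label $0$ is $\sigma$ times as frequent as each of them.

The balanced pool of Anonymous (2027) consists of $(e_x,0)$ and $(e_x,\pm\rho g_i)$ for all $x$ and $n\ge k$ Gaussian vectors $g_i$. It is almost surely a $1$-pool. Deleting the single source $(e_0,0)$ gives $\sigma=2n/(2n+1)$.

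For a second example, take the sources $(e_x,\pm\sqrt k\,e_i)$, $i\le k$, once for $x=0$ and twice for each $x\ne0$. This gives $\sigma=1/2$ and $\Sigma_u=I_k$ at every width.

## 3 From Coverage to a Benign Landscape

We first check that unequal label frequencies preserve the known guarantees, and that the landscape has a further favorable property.

**Theorem 3.1 (Guarantees for covering pools).** *Let $d\ge2$, $h>d$ and $L\ge1$, and let $\mathcal S$ be covering.*

1. *The loss vanishes exactly when $A_a=P_a$ and $B_a=0$ for all $a$. Such a model is correct at every length.*
2. *From every sufficiently small initialization, gradient flow converges to a finite zero-loss point.*
3. *Every critical point has $B=0$, and every local minimum has zero loss.*

*Proof.* See Appendix A.2. □

Parts 1 and 2 extend Theorems 3.3 and 3.2 of Anonymous (2027) to unequal label frequencies. Part 3 uses the fact that shrinking $B$ while enlarging $C$ leaves reset-state predictions unchanged and lowers the error caused by the invisible source components. The same rescaling will let the flow evade that error.

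## 4 Exponential and Infinite Length-Generalization Times

Throughout this section, fix a $\sigma$-pool with

$$\tfrac12\le\sigma<1,\qquad d\ge d_0\,(1-\sigma)^{-3},\tag{2}$$

where $d_0$ is a sufficiently large absolute constant. For the pool with one deleted source, this reads $d\ge d_0(2n+1)^3$. For $\sigma=1/2$, one modulus serves all widths. The constants $c>0$ and $L_0$ below may depend on $d$, $h$ and the pool, but not on $L$.

### 4.1 An Exponential Lower Bound at Every Width

**Theorem 4.1 (Exponential generalization time).** *Assume (2) and $h>d$. There is a point $R^\circ$, independent of $L$ and with $\max_a\|R_a^\circ\|_{\rm op}\le2$, such that the following holds for $L\ge L_0$. Every trajectory starting within distance $L^{-11}$ of $R^\circ$ satisfies*

$$\mathcal L(R(t))\ge 2/d\qquad\text{for }0\le t\le e^{cL}.$$

*Moreover, $t_{\rm mem}(\tau)\ge e^{cL}$ and $t_{\rm gen}(\tau)\ge e^{cL}$ for every $\tau<1/d$.*

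The proof is in Appendix C.1. The radius matters here. Trajectories sufficiently close to any saddle are slow, but this ball is large enough to affect expectations.

**Corollary 4.1 (Gaussian initialization).** *Assume (2) and $h>d$. Fix $\varepsilon>0$ and $\tau<1/d$, and draw the entries of $R(0)$ independently from $\mathcal N(0,\varepsilon^2/h)$. Then $\mathbb E\,t_{\rm gen}(\tau)\ge e^{cL/2}$ for all sufficiently large $L$.*

*Proof.* The density is bounded below near $R^\circ$, so the ball in Theorem 4.1 has probability $\Omega(L^{-11dh^2})$. □

At $L=1$, by comparison, the loss is a positive definite quadratic form in $(A-P,B)$, and every trajectory converges exponentially fast. The obstruction is created by the additional supervised steps.

### 4.2 An Infinite Delay with One Invisible Unit

**Theorem 4.2 (Permanent failure under full coverage).** *Assume (2), $h=d+1$ and $L\ge L_0$. There is a nonempty open set of initializations whose trajectories satisfy, for all $t\ge0$,*

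$$\mathcal L(R(t))\ge\frac2d,\qquad \mathcal E^{(L)}(R(t))<\frac9d,\qquad \mathcal E^{(2L)}(R(t))\ge e^{cL}.$$

*In particular, $t_{\rm mem}(\tau)=0$ and $t_{\rm gen}(\tau)=\infty$ whenever $9/d\le\tau<e^{cL}$. Along each such trajectory, the parameter norm tends to infinity, and the part of the loss due to the invisible source components tends to zero in time average.*

The proof is in Appendix C.2. Gaussian initialization therefore fails with positive probability at every positive gain, although Theorem 3.1 makes that probability vanish as the gain tends to zero.

Both theorems allow $\Sigma_u=I_k$. Hence the local timescale $d/\lambda_{\min}(\Sigma_u)$ identified by Anonymous (2027) does not extend to a global bound on the delay for covering pools.

## 5 Visible and Invisible Parts of the Trap

We now describe the two ingredients of the construction.

### 5.1 A Reflected Recurrence

Let $v=e_0$ and set

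$$\theta=\sigma^{1/3},\qquad V=I-(1+\theta)vv^\top,\qquad A_a^\circ=VP_aV^{-1},\qquad J_0=(1+\theta)^3 .\tag{3}$$

The matrices $A^\circ_a$ obey the addition law exactly, but they represent the residue $0$ by $-\theta e_0$. A long horizon heavily penalizes violations of the addition law, so nearby low-loss visible blocks must be close to conjugates $UP_aU^{-1}$.

The vector $v$ is spread evenly over the Fourier modes. For large $d$, this makes the rescaled loss of a suitably normalized conjugate close to

$$g(U)=\|U-I\|_F^2+\|(U^{-1}-I)\Gamma^{1/2}\|_F^2,\qquad \Gamma=\operatorname{diag}(\sigma,1,\dots,1).\tag{4}$$

For $\sigma<1$, the matrix $V$ is a strict local minimum of $g$. Appendix B turns this into a barrier for the actual loss of the visible block.

### 5.2 Unstable Invisible Dynamics

By Theorem 3.1, the invisible coordinates prevent this barrier from enclosing a local minimum. If $D$ is expanding, however, their output is concentrated in the last few supervised steps. For Theorem 4.1, we choose $D$ so that this output has exponentially small correlation with the residual.

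For Theorem 4.2, we take $D_a$ negative and independent of $a$. The invisible unit then corrects part of the final-step error. To become stable, it would have to pass through a region where its output oscillates over many steps, or depends substantially on the actions. In both regions it loses almost all of its benefit, so gradient flow cannot enter them.

### 5.3 The Exactly Balanced Pool

At $\sigma=1$, rotating the reflection vector leaves $g$ unchanged, and our barrier argument fails. A weaker statement survives (proof in Appendix B.4).

**Proposition 5.1 (A non-generalizing critical point).** *For every $1$-pool, all sufficiently large $d$, and all $L\ge L_0(d)$, the loss has a critical point with $\mathcal L\ge2/d$ and $\max_a\|R_a\|_{\rm op}\le2$.*

Thus the radius in Theorem 3.2 of Anonymous (2027) cannot be infinite in general, even for the original pool. We do not know whether that pool admits failure on a set of positive measure.

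## 6 Conclusion

Full coverage identifies the correct recurrence and removes spurious local minima, yet it does not ensure that gradient flow finds the recurrence. With one underrepresented label, a large modulus and a long horizon, generalization can take exponential time at every overparameterized width and can fail permanently at width $d+1$.

These results concern positive-probability events and expectations, and do not show that failure is typical. Our threshold $L_0$ comes from compactness and is not explicit. Permanent failure on an open set at larger widths remains an open question.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It relies on no numerical experiments.

## REFERENCES

Anonymous. From memorization to length generalization: Grokking in recurrent models. Submission to ICLR, 2027.

R. Buitrago and A. Gu. Understanding and improving length generalization in recurrent models. In *ICML*, 2025.

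E. Cohen-Karlik, A. Ben David, N. Cohen, and A. Globerson. On the implicit bias of gradient descent for temporal extrapolation. In *AISTATS*, 2022.

E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, and A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. In *ICLR*, 2023.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

N. Farenga and A. Manzoni. Learning to evolve by matching velocities. arXiv:2611.00448, 2026.

M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 19, 2018.

A. Kamber and R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584, 2026.

K. Kawaguchi and L. P. Kaelbling. Elimination of all bad local minima in deep learning. In *AISTATS*, 2020.

S. Liang, R. Sun, J. D. Lee, and R. Srikant. Adding one neuron can eliminate all bad local minima. In *NeurIPS*, 2018.

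K. Nar, Y. Xue, and A. M. Dai. Learning unstable dynamical systems with time-weighted logarithmic loss. arXiv:2007.05189, 2020.

Y. Sattar, S. Choi, L. Maynard-Zhang, Y. Jedra, M. Fazel, and S. Dean. Two-layer linear auto-regressive models estimate latent states. arXiv:2606.12691, 2026.

O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In *COLT*, 2019.

J. Sohl-Dickstein and K. Kawaguchi. Eliminating all bad local minima from loss landscapes without even adding an extra unit. arXiv:1901.03909, 2019.

## A Proofs for General Covering Pools

### A.1 Word series

A *series* $M$ assigns a matrix $M_w$ to each word, with product $(MN)_w=\sum_{w=w'w''}M_{w'}N_{w''}$. Tuples such as $A$ are series supported on words of length one. For the length-$t$ part $M_t$, put $|M_t|^2=\mathbb E_{|w|=t}\|M_w\|_F^2$. Then $|M_sN_t|\le|M_s||N_t|$. Put $\|M\|_T^2=\sum_{t\le T}|M_t|^2$ and $\|M\|=\|M\|_L$.

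Let $\bar\pi=\max_x\pi_x$, $\Gamma=\operatorname{diag}(\pi)/\bar\pi$ and $\Lambda=\Sigma_u/\bar\pi$. For a $\sigma$-pool, this $\Gamma$ agrees with (4). For a matrix or a series, $\|M\|_\Gamma$ is the Frobenius or series norm of $M\Gamma^{1/2}$, with inner product $\langle\cdot,\cdot\rangle_\Gamma$. Define

$$\mathcal A=(1-A)^{-1},\quad \mathcal P=(1-P)^{-1},\quad \Delta=\mathcal A-\mathcal P,\quad \mathcal K=B(1-D)^{-1}C .$$

By block inversion, the top block row of $\sum_tR^t$ is $(G,H)$, where

$$G=\sum_{i\ge0}\mathcal A(\mathcal K\mathcal A)^i,\qquad H=GB(1-D)^{-1}.\tag{5}$$

Hence $\mathcal E^{(T)}=\|G-\mathcal P\|_T^2/(2Td)$ and $\mathcal L=\bar\pi F/(2L)\ge F/(2Ld)$, where

$$F=F_{\rm vis}+F_{\rm inv},\qquad F_{\rm vis}=\|G-\mathcal P\|_\Gamma^2,\qquad F_{\rm inv}=\|H\Lambda^{1/2}\|^2 .$$

When $B=0$, $F$ equals $f(A):=\|\Delta\|_\Gamma^2$.

We work with the gradient flow of $F$ for the norm $|\cdot|$. This is the original flow sped up by a factor greater than one, so lower bounds on time carry over. It exists for all time, because

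$$|R(t)-R(t_0)|^2\le(t-t_0)\big(F(R(t_0))-F(R(t))\big).\tag{6}$$

We use the standard fact that accumulation points of a gradient trajectory are critical.

Replacing $(B,C)$ by $(e^sB,e^{-s}C)$ fixes $G$ and multiplies $H$ by $e^s$. Differentiating in $s$ gives a variant of the usual balancing identity (Du et al., 2018):

$$\langle B,\nabla_BF\rangle-\langle C,\nabla_CF\rangle=2F_{\rm inv}.\tag{7}$$

### A.2 Proof of Theorem 3.1

*Part 1.* The one-step terms of $F$ are $|(A-P)\Gamma^{1/2}|^2+|B\Lambda^{1/2}|^2$. They vanish only if $A=P$ and $B=0$. In that case (5) gives $G=\mathcal P$ and $H=0$.

*Part 2.* Following Anonymous (2027), we analyze the trajectory from zero and then perturb it. Consider the subspace

$$A_ae_x=\alpha_{x,a}e_{x+a},\qquad B=C=D=0 .$$

It is invariant under the flow. The $B$- and $C$-gradients vanish by the symmetry $(B,C)\mapsto(-B,-C)$, and the $D$-gradient vanishes because $B=0$. Along any rollout, both the forward state and the backpropagated residual are multiples of the correct one-hot state. So the $A$-gradient lies in the subspace as well.

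On this subspace, $F=\sum_p\omega_p(m_p(\alpha)-1)^2$. The sum runs over paths of length $1,\dots,L$, the weights $\omega_p$ are positive, and $m_p$ is the product of the $\alpha_e$ along the edges $e=(x,a)$ of $p$.

If $\alpha\ge0$ and $\alpha_e=0$, every path through $e$ has $m_p=0$, and the one-edge path makes $\partial_eF<0$. The nonnegative orthant is therefore forward invariant, with no critical point on its boundary. In its interior,

$$\sum_e\alpha_e\log\alpha_e\,\partial_eF=2\sum_p\omega_p\,m_p(m_p-1)\log m_p ,$$

which is positive unless $\alpha\equiv1$. The one-step terms keep the trajectory from zero bounded, so it converges to $\alpha\equiv1$.

Every zero of a nonnegative real analytic function has a neighborhood from which gradient flow converges to a finite zero. This is a consequence of the Łojasiewicz inequality (Anonymous, 2027, Lemma A.1). The trajectory from zero enters such a neighborhood in finite time. By continuous dependence, so do all trajectories starting sufficiently close to zero.

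*Part 3.* At a critical point, (7) gives $F_{\rm inv}=0$ and hence $B=0$.

Let $(A,0,C,D)$ be a local minimum. Its loss does not depend on $(C,D)$, so all nearby points $(A,0,C',D')$ are local minima too. Their $B$-gradient is polynomial in $(C',D')$ and vanishes on an open set, hence everywhere.

For a scalar tuple $y=(y_a)$ and $p,q\in\mathbb R^d$, evaluate that gradient at $C'_a=y_ae_1q^\top$, $D_a'=y_aI$, in the direction $\delta B_a=y_ap\,e_1^\top$. Separating degrees in $y$ gives

$$\langle\Delta,\mathcal A\,y^nM\mathcal A\rangle_\Gamma=0\qquad\text{for all }y\text{ and }M\in\mathbb R^{d\times d},\tag{8}$$

for $2\le n\le L$. The case $n=1$ follows from $\nabla_AF=0$.

Write $A(y)=\mathbb E_a\,y_aA_a$, and define $P(y)$ likewise. At $n=L$, (8) says $A(y)^L=P(y)^L$. The matrix $P(y)$ is diagonal in the Fourier basis, and its entries are linearly independent linear forms in $y$. For generic $y$, the matrix $P(y)^L$ thus has distinct eigenvalues, and $A(y)$ commutes with it. Hence $A(y)$ is Fourier diagonal for all $y$.

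Two linear forms with equal $L$th powers differ by an $L$th root of unity. So $A_a=\Theta P_a$ for a Fourier-diagonal $\Theta$ with $\Theta^L=I$, and $\Delta$ vanishes on words of length $L$. If $L>1$, then (8) at $n=L-1$ reduces to $(\Theta^{L-1}-I)P(y)^{L-1}=0$. In all cases $\Theta=I$. □

## B Proofs for the Reflected Recurrence

Let $\chi_j(a)=e^{2\pi ija/d}$ and $\varphi_j=d^{-1/2}\sum_x\overline{\chi_j(x)}e_x$. Put $\Pi_j=\varphi_j\varphi_j^*$ and $X_j=\mathbb E_a\overline{\chi_j(a)}A_a$. Since $P_a=\sum_j\chi_j(a)\Pi_j$, Parseval's identity gives

$$f(A)=\sum_{t=1}^L\sum_{j_1,\dots,j_t}\|X_{j_t}\cdots X_{j_1}-\Pi_{j_t}\cdots\Pi_{j_1}\|_\Gamma^2 .\tag{9}$$

The target is $\Pi_j$ on the *pure* words $j^t$ and zero on all other Fourier words.

For invertible real $U$, let $Y_j(U)=U\Pi_jU^{-1}$. For $s\in\mathbb C^d$, define

$$J(U,s)=\sum_j\int_0^1\|e^{s_ju}Y_j-\Pi_j\|_\Gamma^2\,du,\qquad J^-(U)=\sum_j\min_{z\in\mathbb C}\|zY_j-\Pi_j\|_\Gamma^2 .$$

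Thus $J^-\le J$, term by term. Call $U$ *normalized* if $\varphi_j^*U\varphi_j=1$ for all $j$.

### B.1 The loss on conjugates

Write $Z=U-V=\left(\begin{smallmatrix}\alpha&p^\top\\ q&Z'\end{smallmatrix}\right)$ relative to $\mathbb Rv\oplus v^\perp$, and put

$$Q(Z)=3(1+\theta^{-1})\alpha^2+2\|Z'\|_F^2+(1+\theta)|p-q|^2+(1-\sigma)\theta^{-2}|p|^2 .$$

Since $|p|^2+|q|^2\le2|p-q|^2+3|p|^2$, we have $Q(Z)\ge(1-\sigma)\|Z\|_F^2/3$.

**Lemma B.1 (Expansion at the reflection).** *Let $\sigma\in[1/2,1]$ and let $U$ be normalized. If $1/d$ and $\zeta=\|U-V\|_F$ are below an absolute constant, then both $J(U,0)$ and $J^-(U)$ equal*

$$J_0+Q(U-V)+O(\zeta^3+1/d).$$

*Also $\|Y_j-\Pi_j\|_F=O(\zeta+d^{-1/2})$ for each $j$. All implied constants are absolute.*

*Proof.* We first expand $g$ from (4), using

$$U^{-1}=V^{-1}-V^{-1}ZV^{-1}+V^{-1}ZV^{-1}ZV^{-1}+O(\zeta^3).$$

The $(0,0)$ entry of $U^{-1}-I$ is

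$$-(1+\theta^{-1})-\frac{\alpha}{\theta^2}-\frac{\alpha^2}{\theta^3}+\frac{p^\top q}{\theta^2}+O(\zeta^3).$$

Its other blocks are $p^\top/\theta$, $q/\theta$ and $-Z'$, up to $O(\zeta^2)$. As $\sigma=\theta^3$, up to $O(\zeta^3)$ we obtain

$$\|U^{-1}-I\|_\Gamma^2=\theta(1+\theta)^2+2(1+\theta)\Big(\alpha+\frac{\alpha^2}\theta-p^\top q\Big)+\frac{\alpha^2}\theta+\frac{|p|^2}{\theta^2}+\theta|q|^2+\|Z'\|_F^2 .$$

Adding $\|U-I\|_F^2=(1+\theta-\alpha)^2+|p|^2+|q|^2+\|Z'\|_F^2$ gives $g(U)=J_0+Q(Z)+O(\zeta^3)$.

Next we compare $g$ with $J$ and $J^-$. Let

$$\xi_j=(U-I)\varphi_j,\qquad \psi_j^*=\varphi_j^*(U^{-1}-I),\qquad \beta_j=\psi_j^*\Gamma\varphi_j .$$

Since $|\varphi_j^*v|=d^{-1/2}$, both $|\xi_j|$ and $|\psi_j|$ are at most $O(d^{-1/2})+\epsilon_j$, where $\sum_j\epsilon_j^2=O(\zeta^2)$. This gives the bound on $Y_j-\Pi_j$, and

$$\sum_j(|\xi_j|^4+|\psi_j|^4)=O(1/d+\zeta^4).$$

The expansion of the inverse also gives $(U^{-1}-I)\Gamma=-(U-I)+v\,b_1^\top+b_2v^\top+O(\zeta^2)$ in Frobenius norm, with $|b_1|,|b_2|=O(1)$. The Fourier diagonal of $U-I$ is zero, so $\sum_j|\beta_j|^2=O(1/d+\zeta^4)$.

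Because $\xi_j\perp\varphi_j$, the decomposition $Y_j-\Pi_j=\varphi_j\psi_j^*+\xi_j(\varphi_j+\psi_j)^*$ is orthogonal. Therefore

$$J(U,0)-g(U)=\sum_j|\xi_j|^2\Big(-\frac{1-\sigma}d+2\operatorname{Re}\beta_j+\psi_j^*\Gamma\psi_j\Big).$$

Projecting onto the line $\mathbb CY_j$ gives

$$J(U,0)-J^-(U)=\sum_j\frac{\big|\beta_j+\|Y_j-\Pi_j\|_\Gamma^2\big|^2}{\|Y_j\|_\Gamma^2}.$$

Both expressions are $O(1/d+\zeta^4)$, by Cauchy–Schwarz and $\|Y_j\|_\Gamma\ge1/2$. □

Now assume (2). Set $r=c_0(1-\sigma)$ and $\gamma=(1-\sigma)r^2/20$. Let $\mathcal U$ be the compact set of normalized real $U$ with $\|U-V\|_F\le r$. The matrix $U^\circ=V/(1-(1+\theta)/d)$ is normalized and lies within $O(d^{-1/2})$ of $V$.

Choose the absolute constant $c_0$ small, and then $d_0$ large. Then $1/d\le\gamma\le1/100$, $U^\circ\in\mathcal U$, and $\|Y_j-\Pi_j\|_F\le1/10$ on $\mathcal U$. Lemma B.1 gives

$$J(U^\circ,0)\le J_0+\gamma,\qquad \min_{\mathcal U}J^-\ge J_0-\gamma,\qquad \min_{U\in\mathcal U,\ \|U-V\|_F=r}J^-\ge J_0+4\gamma .\tag{10}$$

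Note that $5.7<J_0\le8$.

### B.2 A barrier for the visible block

For a tuple $A$ with all $\varphi_j^*X_j\varphi_j\ne0$, define the real normalized matrix $U(A)$ by

$$U(A)\varphi_j=X_j\varphi_j/(\varphi_j^*X_j\varphi_j).$$

If $U\in\mathcal U$ and each $X_j$ is a nonzero multiple of $Y_j(U)$, then $U(A)=U$. Define the compact set

$$\mathcal N=\Big\{A:\ \min_j|\varphi_j^*X_j\varphi_j|\ge\tfrac12,\ \ U(A)\in\mathcal U,\ \ \max_j\|X_j-Y_j(U(A))\|_F\le\delta_0\Big\}.$$

Fix $\delta_0>0$, independent of $L$, so small that the following hold on $\mathcal N$.

- Each $X_j$ has a simple eigenvalue $z_j$ with $|z_j-1|\le1/4$. Its spectral projector $\tilde Y_j$ satisfies $\|X_j-z_j\tilde Y_j\|_F\le1/2$.
- Replacing $Y_j(U(A))$ by $\tilde Y_j$ changes the $j$th term of $J^-$ by at most $\gamma/d$.

In particular, $X_j^t=z_j^t\tilde Y_j+O(2^{-t})$. Let

$$\mathcal W_L=\{A\in\mathcal N:f(A)\le(J_0+3\gamma)L\}.$$

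It contains $A^\circ$, since $f(A^\circ)=LJ(U^\circ,0)\le(J_0+\gamma)L$. From here on, limits are taken as $L\to\infty$, and implied constants may depend on $d$, $h$ and the pool unless stated otherwise.

**Lemma B.2 (Long horizons enforce the addition law).** *Any sequence $A^{(L)}\in\mathcal W_L$ with $L\to\infty$ has a subsequence along which, for some $U\in\mathcal U$ and $s\in\mathbb C^d$,*

$$A_a^{(L)}\to UP_aU^{-1},\qquad L\log z_j\to s_j,\qquad \liminf f(A^{(L)})/L\ge J(U,s).$$

*Moreover, $\|U-V\|_F<r$.*

*Proof.* Pass to a subsequence on which $A^{(L)}$, and hence each $\tilde Y_j$, converges. The pure words $j^t$ contribute $S_j+o(1)$ to $f/L$, where

$$S_j=\frac1L\sum_{t=1}^L\|z_j^t\tilde Y_j-\Pi_j\|_\Gamma^2 .$$

Since $S_j$ is bounded, so is $|z_j|^L$.

Suppose that $L|z_j-1|\to\infty$ along a subsequence. Then $L^{-1}\sum_tz_j^t\to0$, so $\liminf S_j\ge\|\Pi_j\|_\Gamma^2\ge1-1/d$. The $j$th term of $J^-$ is at most $1/10$, and each other $S_i$ is at least the $i$th term minus $\gamma/d$. By (10),

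$$\liminf f/L\ge J_0-2\gamma-\tfrac1{10}+1-\tfrac1d>J_0+3\gamma,$$

a contradiction. We may thus assume $L\log z_j\to s_j$ for every $j$.

Take $j,i,j'$ not all equal. The Fourier words $j^p\,i\,(j')^q$ with $p,q\in[L/4,L/3]$ are distinct, and their target is zero. The model's value on them is $z_j^pz_{j'}^q\tilde Y_jX_i\tilde Y_{j'}+o(1)$, with the scalar factor bounded away from zero. There are $\Omega(L^2)$ such words, while $f=O(L)$. So $\tilde Y_jX_i\tilde Y_{j'}=0$ in the limit.

Taking $i=j$ shows that the limiting $\tilde Y_j$ are $d$ mutually annihilating rank-one projectors. They sum to $I$, and therefore $X_i=\sum_{j,j'}\tilde Y_jX_i\tilde Y_{j'}=\tilde Y_i$. For $U=\lim U(A^{(L)})$, the vector $U\varphi_j$ spans the range of $\tilde Y_j$. Hence $\tilde Y_j=Y_j(U)$.

The sums $S_j$ now converge to the integrals defining $J(U,s)$. The last claim follows from $J^-(U)\le J_0+3\gamma$ and (10). □

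For large $L$, it follows that $\mathcal W_L$ lies in the interior of $\mathcal N$ and within $o(1)$ of $\{UPU^{-1}:U\in\mathcal U\}$, and that $f\ge5L$ on $\mathcal W_L$. Uniformly on $\mathcal W_L$, we also have

$$\sum_{t\le L}|A^t|^2=O(L),\qquad |A^t|=O(1)\ \ (L/2\le t\le L),\qquad |A^t|\le O(\sqrt L)\,e^{O(t/L)}\ \ (t\ge0).\tag{11}$$

The first bound follows from $f=O(L)$. The second follows from $(t+1)|A^t|\le\sum_{s=0}^t|A^s||A^{t-s}|=O(L)$. The third follows from the first two by submultiplicativity.

### B.3 The mean final-step residual

**Lemma B.3.** *There is $\nu_0>0$ such that, for large $L$, every minimizer of $f$ over $\mathcal N$ satisfies $\|(X_0^L-\Pi_0)\Gamma^{1/2}\|_{\rm op}\ge\nu_0$.*

*Proof.* Otherwise, take minimizers with $X_0^L\to\Pi_0$, and a limit $(U,s)$ as in Lemma B.2. Then $e^{s_0}Y_0=\Pi_0$ with $s_0$ real. Taking traces gives $s_0=0$, so $Y_0=\Pi_0$.

For any $U'\in\mathcal U$, the tuple with $X_j=e^{s_j/L}Y_j(U')$ is real, because $s_{-j}=\bar s_j$. It lies in $\mathcal N$ for large $L$ and has $f/L\to J(U',s)$. Hence $U$ minimizes $J(\cdot,s)$ on $\mathcal U$.

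Every real matrix near $U$ can be normalized by right multiplication with a real circulant near $I$, which does not change the $Y_j$. Since $\|U-V\|_F<r$, the matrix $U$ is an unconstrained critical point of $J(\cdot,s)$.

Differentiate along $(I+\epsilon\,v\varphi_0^\top)U$. The $j=0$ term is at its minimum value zero and contributes nothing. For $j\ne0$, we have $\varphi_0^\top Y_j=0$ and $Y_j\varphi_0=0$, so the derivative of $Y_j$ is $-Y_jv\varphi_0^\top$. Since $\Gamma\varphi_0=\varphi_0-(1-\sigma)d^{-1/2}v$, the derivative of $J$ is

$$2(1-\sigma)d^{-1/2}\operatorname{Re}\langle y-y',y\rangle,\qquad y_j(u)=e^{s_ju}Y_jv,\quad y_j'(u)=\Pi_jv .\tag{12}$$

The inner product is that of $\bigoplus_jL^2([0,1];\mathbb C^d)$, in which $\|y'\|=1$.

In the rest of this proof, implied constants are absolute. As $J(U,s)\le J^-(U)+4\gamma$, each term of $J(U,s)$ is $O(r^2)$. Thus $\int_0^1|e^{s_ju}-1|^2du=O(r^2)$ for every $j$. Also,

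$$Y_jv=(\varphi_j+\xi_j)\,\varphi_j^*U^{-1}v,\qquad |\xi_j|=O(r),\qquad U^{-1}v=-v/\theta+O(r).$$

Hence $y=-y'/\theta+O(r)$, and $\operatorname{Re}\langle y-y',y\rangle=\theta^{-2}+\theta^{-1}+O(r)$. This is positive for small $c_0$, so (12) is nonzero, a contradiction. □

### B.4 Proof of Proposition 5.1

Let $\sigma=1$. Regard (9) as a function of arbitrary complex entries $\varphi_i^*X_j\varphi_l$. It is invariant under conjugating all entries, and under applying one permutation of $\mathbb Z_d$ to all three indices. These maps are isometries, so at any point of their fixed subspace $\mathcal V$ the gradient lies in $\mathcal V$. Invariance under conjugation and $j\mapsto-j$ shows that $\mathcal V$ consists of real tuples. It contains $A^\circ$.

For $A\in\mathcal V$, the matrix $U(A)$ lies in $\operatorname{span}(I,vv^\top)$. On that span $p=q=0$, so $Q(Z)\ge2\|Z\|_F^2$. Restrict $\mathcal U$ to this span and $\mathcal N$ to $\mathcal V$, and take the values of $r$ and $\gamma$ used for $\sigma=1/2$. Then (10) holds for large $d$, and the proof of Lemma B.2 applies unchanged.

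For large $L$, a minimizer $A$ of $f$ on the restricted $\mathcal N$ is therefore interior relative to $\mathcal V$, and so $\nabla f(A)=0$. It satisfies $f(A)\ge5L$ and $\|A_a\|_{\rm op}\le(1+r)/(1-r)+o(1)\le2$. The point $(A,0,0,0)$ is critical for $F$, by the symmetry argument in Part 2 of Appendix A.2. □

## C Proofs for the Invisible Dynamics

The part of $F$ that is linear in $B$ is $2\ell$, where $\ell=\langle\Delta,\mathcal A\mathcal K\mathcal A\rangle_\Gamma$. For tuples $M,S$, define the transfer operator $\mathcal T_{M,S}(X)=\mathbb E_aM_aXS_a^\top$. It satisfies $\|\mathcal T_{M,S}^n\|\le|M^n||S^n|$. Averaging over one letter at a time gives $\ell=\ell_A-\ell_P$, where

$$\ell_S=\sum_{p+n+q\le L-2}\operatorname{tr}\Big[\mathcal T_{A,S}^{\,p}\,\mathcal T_{B,S}\,\mathcal T_{D,S}^{\,n}\,\mathcal T_{C,S}\,\mathcal T_{A,S}^{\,q}(\Gamma)\Big].\tag{13}$$

Since $(1-A)\mathcal A=\mathcal A(1-A)=1$, every series $M$ satisfies

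$$\|M\|_T\le(1+|A|)\|\mathcal AM\|_T,\qquad \|M\|_T\le(1+|A|)\|M\mathcal A\|_T,\tag{14}$$

whenever the products are defined. All estimates below are for sufficiently large $L$.

### C.1 Proof of Theorem 4.1

**Step 1: the initial point.** Let $Q_1=Q_2=-I_k$, let $Q_3$ be the cyclic shift, let $Q_4=\operatorname{diag}(-1,1,\dots,1)$, and let all other $Q_a$ equal $I_k$. Set $D^\circ_a=2Q_a$ and $R^\circ=(A^\circ,0,0,D^\circ)$. The norm bound holds because $\|A_a^\circ\|_{\rm op}\le1/\theta<2$.

For $D$ near $D^\circ$, Brouwer's theorem gives a positive semidefinite $X$ of trace $k$ with $\mathcal T_{D,D}(X)=\lambda^2X$, where $\lambda=\lambda(D)>0$. At $D^\circ$, taking traces forces $\lambda=2$. Strict convexity of the Frobenius norm then forces $X$ to commute with every $Q_a$, so $X=I$.

By compactness, $X\to I$ and $\lambda\to2$ as $D\to D^\circ$. Once $I/2\preceq X\preceq2I$, positivity of $\mathcal T_{D,D}$ gives

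$$\tfrac14\lambda^{2n}I\preceq\mathcal T_{D,D}^n(I)\preceq4\lambda^{2n}I\qquad(n\ge0).\tag{15}$$

The operator $\mathcal T_{D^\circ,P}$ is unitarily equivalent to $\bigoplus_j2\,\mathbb E_a\chi_j(a)Q_a$. Since $|1-z-z^2|\le\sqrt5$ for $|z|=1$, its norm is at most $2(d-3+\sqrt5)/d<2$. Choose $1<\lambda_1<\lambda_2<2$, with $\lambda_1$ strictly above this bound.

For $A\in\mathcal W_L$, Lemma B.2 shows that $\mathcal T_{D,A}$ is within $o(1)$ of a uniformly conditioned conjugate of $\mathcal T_{D,P}$. Hence there is $c_1>0$ such that $|D-D^\circ|\le c_1$ implies (15) and

$$\lambda\ge\lambda_2,\qquad \|\mathcal T_{D,S}^n\|=O(\lambda_1^n)\quad\text{for }S\in\{A,P\}.\tag{16}$$

**Step 2: estimates in a region.** Let $\mathcal R$ be the set where

$$A\in\mathcal W_L,\qquad |B|\le L^{-10},\qquad |C|\le1,\qquad |D-D^\circ|\le c_1 .$$

Put $b=|B|\lambda^L$, and let $\partial$ denote a derivative in a unit direction of $(A,C,D)$.

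By (11), (13) and (16), $|\ell|\le L^{O(1)}|B|\lambda_1^L$. The same holds for $\partial\ell$, since differentiation changes one factor in (13) and splits at most one power in two. Thus, for some $\omega>0$,

$$|\ell|+|\partial\ell|\le e^{-\omega L}b .\tag{17}$$

Expand the weighted residual $((G-\mathcal P)\Gamma^{1/2},H\Lambda^{1/2})=\sum_{i\ge0}W_i$ by degree in $B$. Then $F=\|\sum_iW_i\|^2$, $\|W_0\|^2=f(A)$ and $\langle W_0,W_1\rangle=\ell$. By (11), $\|\partial W_0\|\le L^2$ and $|\nabla f|\le L^3$.

Let $R_0$ be $R$ with $B$ set to zero. By (11) and (15), $|R_0^t|=O(\sqrt L\,\lambda^t)$ for $t\le L$. In each length, $W_i$ is a sum of at most $L^i$ products, each with $i$ copies of $B$ and $i+1$ powers of $R_0$. A derivative adds one more insertion. Therefore, for $i\ge1$,

$$\|W_i\|\le L^2(L^2|B|)^i\lambda^L,\qquad \|\partial W_i\|\le L^4(L^2|B|)^i\lambda^L .$$

In particular,

$$\|W_1\|\le L^4b,\quad \|\partial W_1\|\le L^6b,\quad \sum_{i\ge2}\big(i\|W_i\|+\|\partial W_i\|\big)=O(L^8|B|b).$$

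The last quantity is both $o(b)$ and $O(L^8\lambda^{-L}b^2)$.

The second component of $W_1$ is $\mathcal AB(1-D)^{-1}\Lambda^{1/2}$. By (14) and (15), $\|W_1\|=\Omega(|BD^{L-1}|)=\Omega(b)$.

Now use $\langle B,\nabla_BF\rangle=2\langle\sum_iW_i,\sum_iiW_i\rangle$ and

$$F-f=2\ell+2\Big\langle W_0,\sum_{i\ge2}W_i\Big\rangle+\Big\|\sum_{i\ge1}W_i\Big\|^2 .$$

Together with (17) and Young's inequality, the preceding bounds give, on $\mathcal R$ and for some $c_2>0$,

$$\begin{aligned}
\langle B,\nabla_BF\rangle&\ge c_2b^2-O(e^{-2\omega L}),\\
|\nabla_{A,C,D}(F-f)|&=O(L^{10}b^2+e^{-2\omega L}),\\
F&\ge f(A)-o(1).
\end{aligned}\tag{18}$$

**Step 3: the flow stays in the region.** Start within $L^{-11}$ of $R^\circ$. The powers of $A^\circ$ are uniformly bounded, so $|A(0)^t-(A^\circ)^t|=O(L^{-10})$ for $t\le L$. Hence $f(A(0))\le(J_0+\gamma)L+o(1)$, and $R(0)$ is interior to $\mathcal R$.

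While the flow remains in $\mathcal R$ and $t\le e^{\omega L}$, integrating the first line of (18) gives

$$|B(t)|^2+\int_0^tb^2=O(L^{-22}).$$

By the second line, $C$ and $D$ move by $O(L^{-12})$. Since $\frac d{dt}f\le|\nabla f|\,|\nabla_A(F-f)|$, the value of $f$ increases by at most $O(L^{-9})$. Because $\mathcal W_L$ lies in the interior of $\mathcal N$, none of the constraints defining $\mathcal R$ becomes tight.

So the flow stays in $\mathcal R$ until time $e^{\omega L}$. Throughout, $F\ge5L-o(1)$, which gives $\mathcal L\ge2/d$.

At some time in $[e^{\omega L}/2,e^{\omega L}]$ we have $b\le L^{-11}$. At that time, $\|G-\mathcal P\|\ge\sqrt{5L}-o(1)$, so $\mathcal E^{(L)}\ge2/d$ and $\mathcal E^{(2L)}\ge1/d$. The theorem follows with $c=\omega/2$. □

### C.2 Proof of Theorem 4.2

Now $k=1$, so each $D_a$ is a scalar. Put

$$\lambda=|D|,\qquad \bar D=\mathbb E_aD_a,\qquad N=L-2,\qquad m=|B||C|\lambda^N .$$

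Then $|\mathcal K_t|=m\lambda^{t-L}$ for every $t\ge2$. For a small $\eta\in(0,1)$, chosen below, define the closed set

$$\mathcal D=\{R:\ A\in\mathcal W_L,\ \ \lambda\ge1+\eta,\ \ \bar D\le-0.9\lambda,\ \ m\le L\}.$$

All estimates are uniform on $\mathcal D$. In Steps 1–3, implied constants are independent of $\eta$, while the rates of the $o(1)$ terms may depend on it.

**Step 1: only one invisible excursion matters.** Let $T=\lfloor3L/2\rfloor$. Consider a term of (5) with $i\ge2$ factors $\mathcal K$ and total length at most $T$. The norms of these factors multiply to at most

$$m^i\lambda^{T-iL}\le\big(L(1+\eta)^{-L/4}\big)^i .$$

There are at most $(T+1)^{2i+1}$ such terms, and the powers of $A$ in each contribute $O(\sqrt L)^{i+1}$. Summing over $i\ge2$ shows that

$$\|G-\mathcal A-\mathcal A\mathcal K\mathcal A\|_T\ \text{ is exponentially small in }L.\tag{19}$$

Since $\|\Delta\|$ and $\|\mathcal A\mathcal K\mathcal A\|$ are at most $L^{O(1)}$, (14) gives a constant $c_3>0$, independent of $\eta$, with

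$$F\ge F_{\rm vis}\ge f(A)+2\ell+c_3m^2\sum_{i=0}^N\lambda^{-2i}-o(1).\tag{20}$$

**Step 2: cancellation in the linear term.** We claim that

$$|\ell|\le O(m)+o(1)\ \text{ on }\mathcal D,\qquad \ell=o(1)\ \text{ when }\bar D=-0.9\lambda .\tag{21}$$

Fix $S\in\{A,P\}$. For an exact conjugate $S$ of $P$, the eigenvalues of $\mathcal T_{D,S}$ are the Fourier coefficients of $D$, whose squared moduli sum to $\lambda^2$. One of them is $\bar D$, and the others have modulus at most $\sqrt{0.19}\,\lambda<0.44\lambda$. The eigenbasis is uniformly conditioned for conjugators in $\mathcal U$.

Apply Lemma B.2 and spectral perturbation to $\mathcal T_{D,S}/\lambda$. We obtain

$$\mathcal T_{D,S}^n=\mu^n\Psi+O\big((\lambda/2)^n\big)\qquad(n\ge0),$$

where $\Psi$ is a bounded projector and $\mu$ is a real eigenvalue with $\mu/\lambda=\bar D/\lambda+o(1)$.

The remainder contributes at most $L^{O(1)}\max(1/\lambda,1/2)^N=o(1)$ to (13). The main term contributes at most $L^{O(1)}(\max(1,|\mu|)/\lambda)^N$. This is $o(1)$ if $|\mu|\le0.95\lambda$, which proves the second claim. It is also $o(1)$ if $|\mu|\le1+\eta/2$.

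It remains to treat $\mu<-1-\eta/2$. Write $\mathcal T=\mathcal T_{A,S}$ and $\mathcal M=\mathcal T_{B,S}\Psi\mathcal T_{C,S}$, so that $\|\mathcal M\|=O(|B||C|)$. The main term is

$$\mu^N\sum_{p+i+q\le N}\mu^{-i}\operatorname{tr}\big[(\mathcal T/\mu)^p\mathcal M(\mathcal T/\mu)^q(\Gamma)\big].$$

By (11), $\|\mathcal T^p\|\le O(L)e^{O(p/L)}$. The sum over all $p,i,q\ge0$ therefore converges absolutely and differs from the displayed sum by $o(|B||C|)$. Its value is

$$(1-1/\mu)^{-1}\operatorname{tr}\big[(1-\mathcal T/\mu)^{-1}\mathcal M(1-\mathcal T/\mu)^{-1}(\Gamma)\big].$$

By Lemma B.2, $\mathcal T$ is within $o(1)$ of the average $\mathcal T_0$ of a representation of $\mathbb Z_d$, which is a bounded idempotent. Thus

$$(1-\mathcal T_0/\mu)^{-1}=1+\mathcal T_0/(\mu-1)$$

is bounded uniformly over $\mu\le-1$. This is where the negative sign of $\bar D$ is used. The same bound holds for $\mathcal T$, so the main term is $O(|\mu|^N|B||C|)$.

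Finally, (11) gives $|\mu|^N\le\|\mathcal T_{D,S}^N\|\le\lambda^N|S^N|=O(\lambda^N)$. This proves (21).

**Step 3: the loss on the boundary.** Let $f_*=\min_{\mathcal N}f\le(J_0+\gamma)L$. By (20) and (21), $F\ge f(A)-O(1)$ throughout $\mathcal D$. Every boundary point of $\mathcal D$ falls into one of four cases.

- If $f(A)=(J_0+3\gamma)L$, then $F\ge f_*+2\gamma L-O(1)$.
- If $m=L$, then $F\ge f_*+c_3L^2-O(L)$.
- If $\bar D=-0.9\lambda$, then $F\ge f_*-o(1)$.
- If $\lambda=1+\eta$, the sum in (20) is at least $1/(4\eta)$. Minimizing over $m$ gives $F\ge f_*-O(\eta)-o(1)$.

With $\nu_0$ from Lemma B.3, fix $\eta$ so small that $F\ge f_*-\nu_0^2/4$ on $\partial\mathcal D$ for all large $L$.

**Step 4: a point of lower loss.** Let $A$ minimize $f$ over $\mathcal N$. Let $\nu$ be the largest singular value of the real matrix $(X_0^L-\Pi_0)\Gamma^{1/2}$, with unit left and right singular vectors $y_1,y_2$. By Lemma B.3 and (11), $\nu_0\le\nu=O(1)$. For $\lambda\ge2$ and $\varrho>0$, set

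$$D_a=-\lambda,\qquad B_a=-\nu(-\lambda)^{-N}\varrho^{-1}y_1,\qquad C_a=\varrho\,y_2^\top\Gamma^{-1/2}.$$

This point has $m=O(1)$ and lies in $\mathcal D$. On every word of length $L$, $\mathcal K_w\Gamma^{1/2}=-\nu y_1y_2^\top$. On shorter words, $\mathcal K_w\to0$ as $\lambda\to\infty$ with $L$ fixed.

Since $\mathbb E_{|w|=L}\Delta_w=X_0^L-\Pi_0$, we get $F_{\rm vis}\to f_*-\nu^2$. For fixed $\lambda$, letting $\varrho\to\infty$ leaves $F_{\rm vis}$ unchanged and sends $F_{\rm inv}$ to zero. Hence

$$\mathcal Z=\{R\in\mathcal D:\ F(R)<f_*-\nu_0^2/2\}$$

is nonempty. By Step 3 it avoids $\partial\mathcal D$, so it is open. Since $F$ does not increase along the flow, $\mathcal Z$ is forward invariant.

**Step 5: behavior in $\mathcal Z$.** On $\mathcal Z$ we have $5L-O(1)\le F\le(J_0+\gamma)L$. This gives $\mathcal L\ge2/d$ and $\mathcal E^{(L)}\le F/(2\sigma Ld)<9/d$.

By (20) and (21), the inequality $F<f(A)-\nu_0^2/2$ forces $m\ge m_0$ for a constant $m_0>0$. Then (11), (14) and (19) give

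$$\|G-\mathcal P\|_{2L}\ge\|\mathcal A\mathcal K\mathcal A\|_T-O(L)\ge\Omega\big(m_0(1+\eta)^{T-L}\big)-O(L).$$

Hence $\mathcal E^{(2L)}\ge e^{cL}$ for some $c>0$.

On the closure of $\mathcal Z$ we have $m\ge m_0$, so $B\ne0$. By Theorem 3.1, this closure contains no critical point. A trajectory in $\mathcal Z$ therefore has no accumulation point, and $|R(t)|\to\infty$.

Finally, $F(R(t))$ converges, so (6) gives $|R(t)|^2=o(t)$ as $t\to\infty$. By (7),

$$\frac d{dt}\big(|C|^2-|B|^2\big)=4F_{\rm inv}.$$

Integrating shows that $t^{-1}\int_0^tF_{\rm inv}\to0$. □
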